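\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\Lab}{\mathcal{L}ab}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Smallest Strongly Admissible Labellings in Sparse Random Frameworks:
Logarithmic Size, Except Near Mean Degree $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly admissible labelling explains why an argument is accepted under
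grounded semantics. Smallest such explanations are hard to find, and the
polynomial algorithm of Caminada and Harikrishnan comes without a guarantee on
size. We study random frameworks with $n$ arguments in which every attack is
present independently with probability $c/n$, where $c$ stays in a fixed compact
subinterval of $(0,\infty)$. We prove that, with high probability, the size needed
to explain the hardest accepted argument is of order
$\min\{n,\exp(\Theta(|c-e|^{-1/4}))\ln n\}$, and that their algorithm achieves
this up to the constant in the exponent. For fixed $c\neq e$, all accepted
arguments therefore have explanations of at most logarithmic size, and smallest
ones can be found in polynomial time. At $c=e$, and in a window of width
proportional to $1/\ln^4 n$ around it, there are $\Theta(n/\ln^2 n)$ accepted
arguments for which every explanation contains a constant fraction of the entire
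framework. The lower bound holds however the parts of an explanation share
arguments. We also show that, throughout the same range of $c$, a simple variant
of the algorithm returns an exact minimum for all but $o(n)$ accepted arguments.
\end{abstract}

\section{Introduction}\label{sec-intro}

An argument in the grounded extension \cite{Dun95} can usually be justified by a
small part of its argumentation framework. The formal notion behind this is
\emph{strong admissibility}, due to Baroni and Giacomin \cite{BG07} and developed
for labellings by Caminada and Dunne \cite{CD19}. A strongly admissible labelling
answers each objection to the argument, then each objection to those answers, and
so on, without circularity. If it is to be shown to a user, for example through
the discussion game of \cite{Cam15}, it should be small. Two questions arise:\\
(1) how large do these explanations have to be, and\\
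(2) can explanations of about that size be found efficiently?

In the worst case the second question has a negative answer, unless
$\mathrm{P}=\mathrm{NP}$. Verifying that a strongly admissible labelling has
minimum size is coNP-complete \cite{CD20}, and the minimum size of a strongly
admissible set containing a given argument is NP-hard to approximate within any
constant \cite{DW20}. Caminada and Harikrishnan \cite{CH22} therefore proposed a
polynomial heuristic and evaluated it on benchmarks. Its output was minimum in
91\% of their instances and, on average, a quarter of the size of the grounded
labelling.

Here we study both questions in the basic model of a sparse random framework,
with $n$ arguments and independent attacks of probability $c/n$. The mean degree
$c$ may depend on $n$, but stays in a fixed compact subinterval of $(0,\infty)$.
Write $\delta=|c-e|$. For an accepted argument $A$, let $\opt(A)$ be the size of a
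smallest explanation, and let $\alg(A)$ be the size of the one produced by the
algorithm of \cite{CH22}. Our main result (Theorem~\ref{th-main}) is that, for a
constant $C$ and with probability tending to one,
\[
 \frac1C\min\bigl\{n,\ e^{\delta^{-1/4}/C}\ln n\bigr\}
 \le \max_A\opt(A)\le\max_A\alg(A)\le
 \min\bigl\{n,\ e^{C\delta^{-1/4}}\ln n\bigr\}.
\]
For fixed $c\ne e$, on either side of $e$, the algorithm thus explains
\emph{every} accepted argument with $O(\ln n)$ arguments, although the grounded
labelling has linear size. As a consequence, exact minimisation takes polynomial
time with high probability. At $c=e$, short explanations cease to exist: for
$\Theta(n/\ln^2n)$ accepted arguments, no method improves on the whole grounded
labelling by more than a constant factor (Theorem~\ref{th-critical}).

The threshold $e$ itself is classical. It is the ``$e$-phenomenon'' of Karp and
Sipser \cite{KS81}. Grounded labellings correspond to the outcomes of a game on a
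directed graph (see \cite{BXL24}), and Holroyd and Martin \cite{HM19} show that on
a Poisson Galton--Watson tree this game has draws exactly when the mean exceeds
$e$, with infinite expected length at $e$. That length is the \emph{depth} of an
explanation. For \emph{size}, the closest results that we know of concern cores of
random hypergraphs. The number of deletions needed to remove a non-core vertex is
$O(\ln n)$ away from the core threshold \cite{AM15}, and Gao and Molloy
\cite{GM15} show that just above the threshold its maximum is polynomial in the
inverse distance. We use their idea of conditioning on the rounds of the deletion
process while leaving the edges random. Stretched exponential growth was found by
Auffinger and Cable \cite{AC17} for a critical recursion of minima and sums on a
binary tree. In argumentation, phase transitions have been established for the
existence of stable and preferred extensions \cite{Gao17}.

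The main work lies in the lower bound, which a calculation on trees cannot give.
In a finite framework, different objections can be answered by the same arguments,
and a labelling may choose long answers in order to make them overlap. We show
that these choices, taken together, cannot stop an explanation from growing.

Section~\ref{sec-prelim} gives the definitions and Section~\ref{sec-alg} the
algorithms. Section~\ref{sec-results} contains the probabilistic analysis. We
discuss the results in Section~\ref{sec-discussion}, and
Section~\ref{sec-epilogue} transfers the linear lower bound from labellings to
sets.

\section{Preliminaries}\label{sec-prelim}

We first recall the labelling approach to argumentation.

\begin{definition}
An \emph{argumentation framework} is a finite directed graph $(\Ar,\att)$. Its
vertices are \emph{arguments}, and $x$ \emph{attacks} $y$ if $(x,y)\in\att$. We
write $x^-$ for the set of attackers of $x$ and $x^+$ for the set of arguments
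that $x$ attacks, and extend this notation to sets by taking unions.
\end{definition}

\begin{definition}
A \emph{labelling} is a map $\Lab:\Ar\to\{\inn,\out,\undec\}$. Its \emph{support}
consists of the arguments labelled $\inn$ or $\out$, and its \emph{size} is their
number. It is \emph{admissible} if all attackers of every $\inn$ argument are
$\out$, and every $\out$ argument has an $\inn$ attacker. The \emph{grounded
labelling} is obtained from the all-$\undec$ labelling by applying two rules for
as long as possible: an argument whose attackers are all $\out$ becomes $\inn$,
and an argument with an $\inn$ attacker becomes $\out$. Its $\inn$ arguments are
called \emph{accepted}.
\end{definition}

\begin{definition}[\cite{CD19}]
The \emph{min-max numbering} of an admissible labelling is the unique map from its
support to $\mathbb N\cup\{\infty\}$ in which the number of an $\inn$ argument is
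one more than the greatest number of its attackers (where $\max\emptyset=0$), and
the number of an $\out$ argument is one more than the least number of its $\inn$
attackers. The labelling is \emph{strongly admissible} if all numbers are finite.
\end{definition}

We use three facts from \cite{CD19}. The grounded labelling is strongly
admissible. Every strongly admissible labelling agrees with it on its own support.
Strong admissibility can be tested in polynomial time.

\begin{definition}
An \emph{explanation} of an accepted argument $A$ is a strongly admissible
labelling in which $A$ is $\inn$. The least size of an explanation is $\opt(A)$.
The \emph{rank} $r(x)$ is the min-max number of $x$ in the grounded labelling, or
$\infty$ if $x$ is $\undec$ there. For finite $k$, the $k$th \emph{level} is
$V_k=\{x\mid r(x)=k\}$.
\end{definition}

The $\inn$ arguments of the grounded labelling have odd rank and its $\out$
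arguments have even rank. Regarding $\infty$ as neither odd nor even, we have
\begin{equation}\label{eq-rank}
 r(x)=\begin{cases}
 1+\min\{r(y)\mid y\in x^-,\ r(y)\text{ odd}\}&\text{if some attacker has odd rank,}\\
 1+\max\{r(y)\mid y\in x^-\}&\text{if all attackers have even rank,}\\
 \infty&\text{otherwise.}
 \end{cases}
\end{equation}
The min-max numbers of an explanation need not equal the ranks. However, an
explanation cannot skip a level.

\begin{lemma}\label{lem-descent}
Let $\Lab$ be an explanation of $A$. For each $\out$ argument $x$, let $s(x)$ be an
$\inn$ attacker of least min-max number in $\Lab$. For each attacked $\inn$
argument $x$, let $s(x)$ be any attacker of rank $r(x)-1$. Then
$r(s(x))\ge r(x)-1$, and the sequence $A,s(A),s(s(A)),\dots$ stays in the support
and ends at rank $1$. In particular, $\opt(A)\ge r(A)$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq-rank}. The sequence stays in the support by
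admissibility. Its min-max numbers in $\Lab$ are finite and strictly decreasing, so
it ends, which it can only do at an unattacked argument.
\end{proof}

\begin{definition}
The \emph{random framework} $\AF(n,c)$ has $n$ arguments. Each of the $n^2$ ordered
pairs is an attack with probability $p=c/n$, independently of the others.
\end{definition}

Throughout, $c=c(n)$ lies in a fixed interval $[c_0,c_1]\subset(0,\infty)$, and
$\delta=|c-e|$, with $1/0=\infty$. An event holds \emph{with high probability}
(whp) if its probability tends to $1$ as $n\to\infty$, and we always take $n$
sufficiently large. Constants depend only on $c_0$ and $c_1$ unless stated
otherwise. This includes those implicit in $O(\cdot)$, in $\lesssim$ (at most a
constant times) and in $\asymp$ (equal up to constant factors). The constant $C$
may change between statements.

\section{The Algorithms}\label{sec-alg}

We consider the algorithm of \cite{CH22}, a variant of it, and an exhaustive
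search.

\subsection{The min-max algorithm}

By the \emph{min-max algorithm} we mean Algorithm~3 of \cite{CH22}. Its first
phase builds the grounded labelling in order of min-max numbers and stops when $A$
is labelled $\inn$. Its second phase works backwards from $A$. It retains all
attackers of each retained $\inn$ argument, and makes sure that each retained
$\out$ argument has a retained $\inn$ attacker of least number. The result is an
explanation of $A$ \cite{CH22}, whose size we denote by $\alg(A)$.

The numbers of the first phase are the ranks, and they form the min-max numbering
of the labelling built in that phase \cite[Lemma~9 and Theorem~10]{CH22}. Hence
\emph{every retained argument is reached from $A$ by repeatedly passing to an
attacker of smaller rank}. Our upper bound uses only this property, so ties may be
broken arbitrarily.

As an example, suppose that $A$ is attacked only by $B$, and $B$ only by $C$ and
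$D$. Let $C$ have three attackers, each attacked by its own unattacked argument,
and let $D$ be the last argument of a separate path of five. Then $r(C)=3$ and
$r(D)=5$. The algorithm answers $B$ by $C$, which gives $\alg(A)=9$. Answering by
$D$ gives $\opt(A)=7$.

\subsection{The min-sum algorithm}

The example suggests replacing maxima by sums. The resulting procedure is an
instance of Knuth's generalisation of Dijkstra's algorithm \cite{Knu77}.
\begin{enumerate}
\item Label each unattacked argument $\inn$, give it cost $1$, and insert it into a
priority queue.
\item While the queue is not empty, remove an argument $X$ of least cost. For each
$Y\in X^+$ that is not yet $\out$:
 \begin{enumerate}
 \item label $Y$ $\out$, set $\cost(Y)=\cost(X)+1$, and record $X$ as the
 \emph{answer} to $Y$;
 \item for each $Z\in Y^+$ whose attackers are now all $\out$, label $Z$ $\inn$,
 set $\cost(Z)=1+\sum_{y\in Z^-}\cost(y)$, and insert $Z$ into the queue.
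 \end{enumerate}
\item Retain $A$, all attackers of each retained $\inn$ argument, and the answer to
each retained $\out$ argument. Make all other arguments $\undec$.
\end{enumerate}
With a counter of remaining attackers at each argument, this takes
$O(|\att|+n\ln n)$ operations, counting arithmetic on costs as single operations.

\begin{lemma}\label{lem-minsum}
For every accepted $A$, the min-sum algorithm returns an explanation. It has
minimum size if, for some $m\ge\opt(A)$, no argument has two different directed
walks of length at most $m$ to $A$.
\end{lemma}

\begin{proof}
Steps 1 and 2 compute the grounded labelling. An inserted argument costs more than
the one last removed, so arguments are removed in order of cost. The answer to $Y$
is therefore an $\inn$ attacker of least cost. The output is admissible, and by
induction its min-max numbers are at most the costs. Its size is at most
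$\cost(A)$.

Unfold a minimum explanation into a tree rooted at $A$, following all attackers of
$\inn$ arguments and the map $s$ of Lemma~\ref{lem-descent} at $\out$ arguments.
Min-max numbers decrease along branches, so every branch has length less than $m$.
By the hypothesis, no argument occurs twice in the tree, which thus has at most
$\opt(A)$ nodes. By induction from the leaves, the cost of each node is at most the
size of its subtree. Hence $\cost(A)\le\opt(A)$.
\end{proof}

\subsection{The search algorithm}

The support of a minimum explanation is connected when the directions of attacks
are ignored, since its component containing $A$ is itself the support of an
explanation. The \emph{search algorithm} generates the connected sets containing
$A$ in order of size, adding one neighbour at a time and discarding duplicates. It
stops at the first set to which the restriction of the grounded labelling is
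strongly admissible. It always returns a minimum explanation.

\section{Probabilistic Results}\label{sec-results}

The exponent $1/4$ has the following informal explanation. For $t\le1/\delta$, the
levels near $t$ contain about $nt^{-3/2}$ arguments each. A line of defence that
descends through $w$ of these levels meets about $w^2t^{-3/2}$ further objections
within them, and each objection starts a new line. The number of lines should
therefore double about every $t^{3/4}$ levels, which gives about $\delta^{-1/4}$
doublings in all. We now turn to the proofs, starting with the sizes of the levels.

\subsection{The levels}

Put $f(z)=ce^{-z}$, $z_{-1}=0$ and $z_k=f(z_{k-1})$ for $k\ge0$. Since $f$ is
strictly decreasing, the terms of odd index increase to a limit $\alpha$ and those
of even index decrease to a limit $\beta\ge\alpha$, with $f(\alpha)=\beta$ and
$f(\beta)=\alpha$. For $k\ge1$ let
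\[
 \mu_k=|z_k-z_{k-2}|,\qquad \nu_k=p\,|V_k| .
\]
We first estimate $\mu_k$, and then show that $\nu_k$ is close to it.

\begin{lemma}\label{lem-mu}
We have $\alpha\le1$ and $1-\alpha\beta\asymp\delta$. If $c\le e$ then
$\alpha=\beta$. If $c>e$ then $\rho=\beta-\alpha$ satisfies
$\rho\asymp\sqrt\delta$, $\alpha=\rho/(e^\rho-1)$ and $\beta=\rho/(1-e^{-\rho})$.
For all $k\ge1$,
\[
 k^{-3/2}e^{-C\delta k}\lesssim\mu_k\lesssim k^{-3/2}e^{-\delta k/C}
 \qquad\text{and}\qquad \mu_k\gtrsim\Bigl(\sum_{j\ge k}\mu_j\Bigr)^3 .
\]
\end{lemma}

\begin{proof}
If $\alpha=\beta$, the iterates converge to a fixed point without reaching it, so
$\alpha=|f'(\alpha)|\le1$. Then $c=\alpha e^\alpha\le e$ and
$1-\alpha\asymp\delta$. If instead $\rho>0$, then $\beta/\alpha=e^\rho$, which
gives the stated formulas. They imply $1-\alpha\asymp\rho$ and
$1-\alpha\beta=1-(\rho/(2\sinh(\rho/2)))^2\asymp\rho^2$. As a function of $\rho$,
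the quantity $\ln c=\ln\alpha+\beta$ tends to $1$ at $0$ and has derivative
$(1-\alpha\beta)/\rho$. So $c>e$ and $\delta\asymp\rho^2$. In both cases
$(1-\alpha)^2\lesssim\delta$. For $0\le w\le\alpha$ it follows that
\begin{equation}\label{eq-slope}
 1-wf(w)=1-\alpha\beta+\int_w^\alpha(1-v)f(v)\,dv\asymp\delta+(\alpha-w)^2 .
\end{equation}

Let $d_k$ be the distance from $z_k$ to its limit, $\alpha$ or $\beta$. Since
$|f'|\asymp1$ on $[0,c]$, we have $d_{k+1}\asymp d_k$ and
$\mu_{k+1}\asymp\mu_k$. Also $\sum_{j\ge k}\mu_j=d_{k-2}+d_{k-1}\asymp d_k$. It
therefore suffices to consider odd $k\ge1$. As $z_k\asymp1$,
\[
 \mu_k\asymp\ln z_{k+2}-\ln z_k=\int_{z_k}^{\alpha}\frac{1-wf(w)}{w}\,dw
 \asymp d_k(\delta+d_k^2).
\]
In particular $\mu_k\gtrsim d_k^3$. The numbers $y_k=d_k^{-2}$ satisfy
$y_1\asymp1$ and $y_{k+2}-y_k\asymp\mu_k/d_k^3\asymp1+\delta y_k$. Hence
$ke^{\delta k/C}\lesssim y_k\lesssim ke^{C\delta k}$, where the lower bound uses
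the term $1$ in the first half of the steps and the term $\delta y_k$ in the second
half. Substituting into $\mu_k\asymp d_k(\delta+d_k^2)$, and absorbing a factor
$1+\delta k$ into the exponential, completes the proof.
\end{proof}

Conditioning on the levels leaves the sets of attackers independent. To see this,
fix an ordered partition $(U_1,\dots,U_k,U_\infty)$ of $\Ar$, with empty parts
allowed. Define the \emph{class} of a set $S\subseteq\Ar$ as follows. If $S$ meets
a part of odd index less than $k$, its class is one more than the least such index.
If $S$ lies within the parts of even index less than $k$, its class is one more
than the greatest index that it meets (or $1$ if $S=\emptyset$). Otherwise its
class is $\infty$. Whether $S$ has a given finite class $j$ depends only on
$U_1,\dots,U_{j-1}$. By \eqref{eq-rank} and induction on $j$,
\begin{equation}\label{eq-class}
 (V_1,\dots,V_k)=(U_1,\dots,U_k)\iff
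 \text{every $x$ lies in the part indexed by the class of $x^-$.}
\end{equation}
The right-hand side is a separate condition on each of the independent sets $x^-$.

\begin{lemma}\label{lem-levels}
Let $K=\lfloor n^{1/20}\rfloor$. There is a constant $C_1\ge1$ such that whp:
\begin{enumerate}
\item[(a)] $|\nu_k-\mu_k|\le2n^{-1/3}$ for all $k\le K$;
\item[(b)] if $\delta\ge n^{-1/50}$, every finite rank is at most
$C_1\delta^{-1}\ln n$;
\item[(c)] $\sum_{k>K}\nu_k\lesssim n^{-1/100}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $q=1-p$. Let $Z_k=\nu_1+\nu_3+\dots+\nu_k$ for odd $k$ and
$Z_k=c-\nu_2-\nu_4-\dots-\nu_k$ for even $k$, with $Z_{-1}=0$ and $Z_0=c$.

Fix a candidate vector of sizes for the first $K$ levels. It determines values
$Z_k$, and also the distribution of the class of a random set $x^-$ relative to any
partition with these sizes. Summing \eqref{eq-class} over these partitions, we see
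that the probability of the vector equals the probability that $n$ independent
draws from this distribution have exactly the prescribed class counts. For odd $k$,
count the draws whose class is odd and at most $k$. For even $k$, count those whose
class is not an even number at most $k$. In both cases the count is binomial with
success probability $q^{Z_{k-1}/p}$, and its prescribed value is $Z_k/p$. By
Hoeffding's inequality, a vector with $|Z_k-cq^{Z_{k-1}/p}|>cn^{-2/5}$ for some
$1\le k\le K$ has probability at most $2\exp(-2n^{1/5})$. There are at most
$(n+1)^K$ vectors, so whp
\[
 Z_k=f(Z_{k-1})+O(n^{-2/5})\qquad(1\le k\le K).
\]
The derivative of $\ln f(f(z))$ with respect to $\ln z$ is $zf(z)$. By
\eqref{eq-slope}, it lies in $[0,1]$ at $z=z_k$ for odd $k$. So the errors
$\eta_k=|\ln Z_k-\ln z_k|$, for odd $k\ge1$, satisfy $\eta_1=O(n^{-2/5})$ and
$\eta_{k+2}\le\eta_k+O(\eta_k^2+n^{-2/5})$. Induction gives
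$\eta_k=O(kn^{-2/5})$, and one application of $f$ handles even $k$. Let
$\mathcal G_k$ be the event that $|Z_j-z_j|\le n^{-1/3}$ for all $j\le k$. We have
shown that $\mathcal G_K$ holds whp, and (a) follows.

(b) Let $R_k=\{x\mid r(x)>k\}$, so that $p|R_k|=|Z_k-Z_{k-1}|$. Given the first
$k$ levels, the sets $x^-$ with $x\in R_k$ are independent. By \eqref{eq-class},
each is conditioned only to miss the odd levels below $k$ and to meet $R_{k-1}$.

Suppose $c<e$. Take the first $k$ with $|z_{k-1}-z_{k-2}|\le n^{-1/10}$. Then
$k=O(\delta^{-1}\ln n)$, this difference is $\asymp n^{-1/10}$, and $\alpha$ lies
between the two terms. On $\mathcal G_k$ we therefore have
$|R_k|/|R_{k-1}|=\alpha+O(n^{-1/10})$. An attack within $R_k$ has conditional
probability
\[
 \frac{p}{1-q^{|R_{k-1}|}}=\frac{1+O(n^{-1/10})}{|R_{k-1}|}.
\]
So the conditional expected number of directed paths of length $m$ in $R_k$ is at
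most $n(\alpha+O(n^{-1/10}))^m$. As $1-\alpha\asymp\delta\ge n^{-1/50}$, this is
$o(1)$ for some $m=O(\delta^{-1}\ln n)$. An argument of rank $k+m+1$ would give
such a path. Thus that level is whp empty, and then so are all later levels.

Suppose $c>e$. There is $k_0=O(\delta^{-1}\ln n)$ such that, for $k\ge k_0$, both
$p|R_k|$ and $p|R_{k-1}|$ equal $\rho+O(n^{-1/3})$ on $\mathcal G_k$. An argument
of $R_k$ belongs to $V_{k+1}$ only if it has an attacker in $V_k$ and, for even
$k$, none in $R_k$. Hence, on $\mathcal G_k$, the conditional expectation of
$|V_{k+1}|$ is at most $(1+O(n^{-1/4}))|V_k|$ times
\[
 \frac{\rho}{1-e^{-\rho}}=\beta\quad(k\text{ odd}),\qquad
 \frac{\rho e^{-\rho}}{1-e^{-\rho}}=\alpha\quad(k\text{ even}).
\]
The events $\mathcal G_k$ decrease with $k$, so
$\E[\,|V_{k_0+2m}|\,\mathbf 1_{\mathcal G_{k_0+2m}}]\le
n(\alpha\beta+O(n^{-1/4}))^m$. Again this is $o(1)$ for some
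$m=O(\delta^{-1}\ln n)$, and $k_0+2m\le K$.

(c) For $\delta\ge n^{-1/50}$ the sum vanishes by (b). Otherwise it is at most
$p|R_K|\le\beta-\alpha+O(K^{-1/2})\lesssim n^{-1/100}$.
\end{proof}

We call the levels \emph{typical} if they satisfy (a)--(c). The next lemma
describes the randomness that remains once all ranks are known.

\begin{lemma}\label{lem-coupling}
Condition on all ranks. One can construct mutually independent objects $\pi(x)$,
for $2\le r(x)<\infty$, and $S(x)$, for $r(x)<\infty$, with the following
properties.
\begin{enumerate}
\item[(a)] $\pi(x)$ is uniform in $V_{r(x)-1}$, and $S(x)$ contains each argument
of finite rank independently with probability $p$.
\item[(b)] $\pi(x)$ attacks $x$, and all other attackers of $x$ of finite rank lie
in $S(x)$.
\item[(c)] If $r(x)$ is odd, every member of $S(x)$ of even rank less than
$r(x)-1$ attacks $x$.
\end{enumerate}
\end{lemma}

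\begin{proof}
Apply \eqref{eq-class} with $k=n+1$. For $x$ of finite rank, the sets
$x^-\cap V_j$ are conditionally independent. Each is unconstrained, or forced to be
empty, or (for $j=r(x)-1$) conditioned to be non-empty. In the first case, which
includes the levels in (c), put $S(x)\cap V_j=x^-\cap V_j$. In the second, sample
$S(x)\cap V_j$ afresh. In the third, order $V_j$ uniformly at random and let
$\pi(x)$ be the first attacker, which is uniform by symmetry. Given the order and
$\pi(x)$, the later elements attack $x$ independently with probability $p$. Put
those that do into $S(x)$, and sample membership afresh for $\pi(x)$ and the
earlier elements.
\end{proof}

\subsection{An upper bound for the min-max algorithm}

We can now bound the output of the algorithm for all accepted arguments at once.

\begin{theorem}\label{th-upper}
There is a constant $C$ such that whp every accepted argument $A$ of $\AF(n,c)$
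satisfies
\[
 \alg(A)\le\exp\bigl(C\min\{r(A),1/\delta\}^{1/4}\bigr)\ln n .
\]
\end{theorem}

\begin{proof}
Condition on typical levels and fix $A$. Put $k=r(A)$ and
$\tau=\min\{k,1/\delta\}$, so that $\tau\gtrsim1$. If
$k>\min\{K,C_1\delta^{-1}\ln n\}$, then Lemma~\ref{lem-levels}(b) implies
$\tau\ge n^{1/50}$, and the claimed bound exceeds $n$. So assume the opposite. Then
$k\lesssim\tau\ln n$. For a sufficiently small constant $a\in(0,1)$ we have
$n^{-1/3}\le j^{-3/2}e^{-2a\delta j}$ for all $j\le k$, and
Lemmas~\ref{lem-mu} and~\ref{lem-levels} give
$\nu_j\le Cj^{-3/2}e^{-2a\delta j}$ in this range.

Explore the arguments reachable from $A$ by passing to attackers of smaller rank.
By Lemma~\ref{lem-coupling}, their number is stochastically at most the total size
$X_k$ of the following branching process, started from one individual of type $k$.
An individual of type $i$ has an independent $\mathrm{Bin}(|V_j|,p)$ number of
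children of each type $j<i$, and one further child of type $i-1$ if $i\ge2$. For
$\theta>0$, the numbers $g_i=\ln\E e^{\theta X_i}$, with $g_0=0$, satisfy
\begin{equation}\label{eq-mgf}
 g_i\le\theta+g_{i-1}+\sum_{j<i}\nu_j(e^{g_j}-1).
\end{equation}

We compare this with a linear recurrence. Put
$\lambda_j=3Cj^{-3/2}e^{-a\delta j}$, $m_0=0$ and $m_i=m_{i-1}+D_i$, where
$D_i=1+\sum_{j<i}\lambda_jm_j$. Let $Q_i=D_i+\sqrt{\lambda_i}\,m_i$. Since
$\lambda_i$ decreases and $D_{i+1}=D_i+\lambda_im_i$,
\[
 Q_{i+1}\le(1+\sqrt{\lambda_i})(D_{i+1}+\sqrt{\lambda_i}\,m_i)
 \le(1+\sqrt{\lambda_i})^2Q_i .
\]
Also $\sum_{j\le k}\sqrt{\lambda_j}\lesssim\tau^{1/4}$. So there is
$Q=\exp(O(\tau^{1/4}))$ with $D_i\le Q$, and hence $m_i\le iQ$, for all $i\le k$.

Choose $\theta=a/(\tau Q)$. Then $\theta m_j\le aj/\tau\le1+a\delta j$ for
$j\le k$. If $g_j\le\theta m_j$, it follows that
$\nu_j(e^{g_j}-1)\le\nu_jg_je^{g_j}\le\theta\lambda_jm_j$. By \eqref{eq-mgf} and
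induction, $g_k\le\theta m_k$. Markov's inequality now shows that, with probability
at least $1-n^{-2}$,
\[
 X_k\le m_k+\frac{2\ln n}{\theta}\lesssim Q\tau\ln n .
\]
A union bound over $A$ completes the proof.
\end{proof}

\subsection{A lower bound for all explanations}\label{subsec-lower}

In this subsection we condition on typical levels. By Lemmas~\ref{lem-mu}
and~\ref{lem-levels}, there is a constant $C_0\ge1$ such that, for all integers
$2\le t\le\ln^5n$,
\begin{align}
 &\nu_j\le C_0t^{-3/2}\quad(j\ge t-1),\qquad
 \sum_{j\ge t}\nu_j\le C_0t^{-1/2},\label{eq-above}\\
 &\nu_j\ge t^{-3/2}/C_0\quad(t\le j\le\min\{2t,1/\delta\}).\label{eq-below}
\end{align}
We fix the constants
\[
 J=\lceil72C_0(C_0+3)\rceil,\qquad G=e^{200C_0(J+1)},\qquad L=\sqrt G,\qquad
 \kappa=400C_0/L,
\]
and then an integer constant $t_*$ that is sufficiently large in terms of these.
Let $T=T(n)$ be a real number such that
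\begin{equation}\label{eq-T}
 t_*\le T\le1/\delta\qquad\text{and}\qquad
 N(T):=5T^{3/4}e^{\kappa T^{1/4}}\ln n\le n .
\end{equation}
In particular $T\le\ln^5n$. Our aim is to show, by downward induction on $t$, that
every explanation of an argument of high rank contains at least
\[
 \ell(t)=N(T)\,e^{-\kappa t^{1/4}}
\]
arguments of rank at least $t$. For an integer $t\in[t_*,T]$, write
\[
 W=\lceil Lt^{3/4}\rceil,\qquad t'=t+(J+1)W,\qquad
 \sigma=Lt^{-3/4},\qquad \Lambda=e^{C_0t^{1/4}/L}.
\]
As $t_*$ is large, $t'\le2t$ and $\sigma\le1/12$. Moreover
$\kappa(t'^{1/4}-t^{1/4})\le\kappa(J+1)L/2=\ln G$, so that
\begin{equation}\label{eq-growth}
 \ell(t)\le G\,\ell(t'),\qquad \sigma W\ge G .
\end{equation}

Very high levels may contain few arguments, and need separate treatment. Put
$\eps=\Lambda^{-4}=e^{-\kappa t^{1/4}/100}$. By \eqref{eq-T}, we have
$\eps\ge n^{-1/100}$ and $p\,\ell(t)\le c\eps^{100}$. Let $H$ be the greatest
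integer with $\sum_{j\ge H}\mu_j\ge\eps$. Lemma~\ref{lem-mu} gives
$H\lesssim\eps^{-2}$, so $H\le K$, and it gives $\mu_j\gtrsim\eps^3$ for $j\le H$.
Together with Lemma~\ref{lem-levels}, this yields
\begin{equation}\label{eq-rare}
 \frac{\ell(t)}{|V_j|}\lesssim\eps\quad(j\le H),\qquad
 p\,\ell(t)+\sum_{j>H}\nu_j\lesssim\eps .
\end{equation}

The next definition records the choices that an explanation makes above a given
level. It uses the objects of Lemma~\ref{lem-coupling}.

\begin{definition}
Let $u\ge t$ and let $A$ be accepted with $r(A)\ge u$. A \emph{$u$-trace} from $A$
is a complete run of the following exploration. Initially only $A$ is discovered.
Discovered arguments are processed once each, according to a fixed ordering rule.
\begin{itemize}
\item If $r(x)$ is odd, draw a \emph{successor arc} from $x$ to $\pi(x)$, and a
\emph{side arc} from $x$ to each member of $S(x)$ of even rank in $[u,r(x)-2]$.
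\item If $r(x)$ is even, \emph{choose} either $\pi(x)$ or another member of $S(x)$
of odd rank at least $r(x)-1$, and draw a successor arc from $x$ to it.
\end{itemize}
Heads of arcs become discovered if their rank is at least $u$. The \emph{size} of
the trace is the number of discovered arguments.
\end{definition}

An arc from $x$ to $\pi(x)$ is \emph{principal}. An arc is a \emph{collision} if
its head had already been discovered, and an \emph{exit} if its head has rank
$u-1$. An arc is \emph{exceptional} if it is
\begin{itemize}
\item a principal collision whose head has rank at most $H$, or
\item a non-principal arc that is a collision or whose head has rank greater than
$H$.
\end{itemize}
We write $b$ for the number of exceptional arcs of a trace.

The successor arcs that discover new arguments partition the discovered arguments
into paths, which we call \emph{chains}. A chain starts at $A$ or is entered by a
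side arc that discovers its first argument. The successor arc of its last argument
is an exit or a collision. In the latter case we call the chain \emph{closed}.

\begin{lemma}\label{lem-closed}
In every trace, the number of closed chains plus the number of side arcs that are
collisions is at most $b+1$.
\end{lemma}

\begin{proof}
Consider a closed chain that does not start at $A$. If its final arc is not
exceptional, then that arc is principal and its head has rank greater than $H$. So
the chain contains an argument of rank greater than $H$. Principal arcs lower the
rank, so the first such argument of the chain was discovered by a non-principal
arc, which is exceptional. In either case, the entering arc of the chain or one of
its successor arcs is exceptional. These arcs are different for different chains.
They also differ from the colliding side arcs, all of which are exceptional.
\end{proof}

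The following estimate is the central step. An argument of even rank near $t$ has
about $t^{-1/2}$ alternative answers on average, which is far more than $\sigma$.
But a chain that moves to a higher level must either descend again or become
closed. Taking this into account reduces the effective number of alternatives to
$O(\sigma)$.

\begin{lemma}\label{lem-count}
For every $u\ge t$, every accepted $A$ with $r(A)\ge u$, and every integer
$1\le m\le\ell(t)$,
\[
 \E\sum_{\text{$u$-traces from $A$ of size $m$}}\Lambda^{b}
 \ \le\ n\,e^{(C_0+2)\sigma m}.
\]
\end{lemma}

\begin{proof}
Define the \emph{height} of a successor arc from $x$ to $y$ as
$\sum_{j=r(x)}^{r(y)}\nu_j$, which is zero if $r(y)=r(x)-1$. Give a partial run the
weight $\Lambda^{2b}e^{-h/\sigma}$, where $h$ is the total height of its successor
arcs.

Fix the record of a partial run, including the revealed objects and the choices
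made, in which at most $\ell(t)$ arguments have been discovered. Let $x$ be the
next argument to be processed, and put $k=r(x)$. Since $x$ has not been processed
before, $\pi(x)$ and $S(x)$ are independent of this record. By \eqref{eq-rare}, the
principal arc from $x$ is exceptional with probability $O(\eps)$. The number of
members of $S(x)$ that are discovered or have rank greater than $H$ is binomial
with mean $O(\eps)$.

If $k$ is odd, the expected factor by which the weight changes is therefore at most
$\exp(O(\eps\Lambda^2))$. If $k$ is even, the expectation of this factor, summed
over all available choices, is at most
\[
 1+O(\eps\Lambda^2)+\nu_{k-1}+\sum_{j\ge k}\nu_j\,e^{-(\nu_k+\dots+\nu_j)/\sigma}.
\]
The last sum is at most $\int_0^\infty e^{-v/\sigma}dv=\sigma$. Both
$\eps\Lambda^2=\Lambda^{-2}$ and $\nu_{k-1}\le C_0t^{-3/2}$ are $o(\sigma)$ as
$t\to\infty$. As $t_*$ is large, the expectation is at most $e^{2\sigma}$ in both
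cases. Summing over records and iterating $m$ times, we find that the expected
total weight of the traces of size $m$ is at most $e^{2\sigma m}$.

It remains to bound the weight of such a trace from below. Put
$\varphi(x)=\sum_{j=u}^{r(x)}\nu_j$. A successor arc from $x$ to $y$ has height
$\varphi(y)-\varphi(x)+\nu_{r(x)}$, so heights telescope along a chain. The
function $\varphi$ is non-negative, vanishes at the head of an exit, and is at most
$C_0t^{-1/2}$ by \eqref{eq-above}. Using Lemma~\ref{lem-closed}, we obtain
\[
 \frac h\sigma\le\frac{C_0t^{-3/2}m+(b+1)C_0t^{-1/2}}{\sigma}
 \le C_0\sigma m+(b+1)\ln\Lambda .
\]
So the weight is at least $\Lambda^{b-1}e^{-C_0\sigma m}$. Since $\Lambda\le n$,
the lemma follows.
\end{proof}

We deduce that all traces of the relevant sizes have few exceptional arcs and many
side arcs.

\begin{lemma}\label{lem-traces}
Whp the following hold for all integers $t\ge t_*$ with $t'\le T$, and all accepted
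$A$ with $r(A)\ge T$.
\begin{enumerate}
\item[(a)] Every $t$-trace from $A$ of size at most $\ell(t)$ has
$b<\sigma\ell(t')$.
\item[(b)] For every $t'$-trace from $A$ of size $m\in[\ell(t'),\ell(t)]$, there
are at least $4\sigma m$ pairs $(x,y)$ such that $x$ is a discovered argument of
odd rank and $y\in S(x)$ has even rank in $[t+W,r(x)-2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$ and $A$. As $t_*$ is large, $\ln\Lambda\ge(C_0+2)G+1$. By
Lemma~\ref{lem-count}, Markov's inequality and \eqref{eq-growth}, statement (a)
fails with probability at most
\[
 n^2e^{(C_0+2)\sigma G\ell(t')}\Lambda^{-\sigma\ell(t')}\le n^2e^{-\sigma\ell(t')}.
\]

For (b), first consider a trace in which fewer than $m/3$ discovered arguments have
odd rank. Parities alternate along chains, so more than $m/3$ chains start at an
even rank. Their entering side arcs give more than $m/3\ge4\sigma m$ pairs of the
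required kind.

For the other traces, let $Y$ be the union of the even levels in $[t+W,t'-2]$.
There are at least $JW/3$ of these levels, so $p|Y|\ge J\sigma/(3C_0)$ by
\eqref{eq-below}. The collection of $t'$-traces is determined by $\pi$ and by the
members of the sets $S(x)$ of rank at least $t'-1$. It is therefore independent of
the sets $S(x)\cap Y$. Given this collection, and a trace in it with at least $m/3$
discovered arguments $x$ of odd rank, the sum of $|S(x)\cap Y|$ over these $x$ is
binomial with mean at least
\[
 \frac{J\sigma m}{9C_0}\ge8(C_0+3)\sigma m .
\]
By Chernoff's inequality, it is less than $4\sigma m$ with probability at most
$e^{-(C_0+3)\sigma m}$. Lemma~\ref{lem-count} bounds the expected number of traces
of size $m$ by $ne^{(C_0+2)\sigma m}$. Summing over $m$, we see that (b) also fails
with probability at most $n^2e^{-\sigma\ell(t')}$.

Finally, $\sigma\ell(t')\ge T^{-3/4}\ell(T)=5\ln n$, and there are at most $n^2$
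pairs $(t,A)$.
\end{proof}

We can now carry out the induction.

\begin{theorem}\label{th-lower}
Let $\gamma=\exp(-\kappa t_*^{1/4})$, and let $T$ satisfy \eqref{eq-T}. Whp every
accepted argument $A$ of $\AF(n,c)$ with $r(A)\ge T+5GT^{3/4}\ln n$ satisfies
$\opt(A)\ge\gamma N(T)$.
\end{theorem}

\begin{proof}
Assume that the levels are typical and that the conclusions of
Lemma~\ref{lem-traces} hold. Let $\Lab$ be any explanation of such an $A$. Take $s$
as in Lemma~\ref{lem-descent}, with $s(x)=\pi(x)$ at $\inn$ arguments. By
Lemma~\ref{lem-coupling}, choosing $s(x)$ at every argument of even rank defines a
$t$-trace from $A$ for each integer $t\in[t_*,T]$. Its set $E_t$ of discovered
arguments lies in the support of $\Lab$, and these sets grow as $t$ decreases. We
show that $|E_t|\ge\ell(t)$.

If $t'>T$, then Lemma~\ref{lem-descent} and \eqref{eq-growth} give
\[
 |E_t|\ge r(A)-T\ge G\ell(T)\ge G\ell(t')\ge\ell(t).
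\]
Now let $t'\le T$, assume inductively that $|E_{t'}|\ge\ell(t')$, and suppose that
$|E_t|<\ell(t)$. By Lemma~\ref{lem-traces}(b), the $t$-trace has at least
$4\sigma\ell(t')$ side arcs whose heads have rank at least $t+W$. By
Lemmas~\ref{lem-closed} and~\ref{lem-traces}(a), at most
$\sigma\ell(t')+1\le2\sigma\ell(t')$ of them are collisions or enter closed chains.
Each of the others enters a chain that ends in an exit. The rank drops by at most
one at each step, so such a chain has at least $W$ arguments. Chains are disjoint,
and therefore
\[
 |E_t|\ge2\sigma W\ell(t')\ge2G\ell(t')>\ell(t),
\]
a contradiction. Taking $t=t_*$ proves the theorem.
\end{proof}

\subsection{Minimality}

Combining the two bounds gives the main result.

\begin{theorem}\label{th-main}
For every interval $[c_0,c_1]\subset(0,\infty)$ there is a constant $C$ with the
following property. If $c=c(n)\in[c_0,c_1]$ and $\delta=|c-e|$, then whp in
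$\AF(n,c)$
\[
 \frac1C\min\bigl\{n,\ e^{\delta^{-1/4}/C}\ln n\bigr\}
 \le \max_A\opt(A)\le\max_A\alg(A)\le
 \min\bigl\{n,\ e^{C\delta^{-1/4}}\ln n\bigr\},
\]
where the maxima range over the accepted arguments.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th-upper}. For the lower bound, let $T_n$
be the solution of $N(T_n)=n$, so that $T_n\asymp\ln^4n$, and put
$T=\min\{1/\delta,T_n\}$. Let $k$ be the least odd integer with
$k\ge T+5GT^{3/4}\ln n$. Then $k=O(\ln^4n)$ and
$\delta k\le O(1)+5GT^{-1/4}\ln n$.

If $T$ exceeds a sufficiently large constant, Lemma~\ref{lem-mu} gives
$\mu_k\ge n^{-1/4}$. By Lemma~\ref{lem-levels}, the level $V_k$ is whp non-empty.
Its members satisfy $\opt(A)\ge\gamma N(T)$ by Theorem~\ref{th-lower}, which gives
the claimed bound.

Otherwise $\delta\asymp1$. The same two lemmas then show that whp there is an
accepted argument of rank $\gtrsim\ln n$, and Lemma~\ref{lem-descent} applies.
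\end{proof}

Both maxima are thus whp of order $\ln n$ if and only if $\liminf\delta>0$, and
both are whp $n^{o(1)}$ if and only if $\delta\ln^4n\to\infty$. For all $c$ in the
interval, $\max_A\alg(A)$ is whp bounded by a fixed power of $\max_A\opt(A)$.

Close to $e$, the ranks also indicate which arguments are hard to explain.

\begin{theorem}\label{th-critical}
There is a constant $C$ such that, if $|c-e|\le1/(C\ln^4n)$, then whp in
$\AF(n,c)$:
\begin{enumerate}
\item[(a)] every accepted argument of rank at least $C\ln^4n$ has
$\opt(A)\ge n/C$;
\item[(b)] every accepted argument of rank at most $(\ln^4n)/C$ has
$\alg(A)\le\sqrt n$;
\item[(c)] at least $n/(C\ln^2n)$ accepted arguments have $\opt(A)\ge n/C$, and at
most $Cn/\ln^2n$ have $\alg(A)>\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $C$ we have $T_n\le1/\delta$. Theorem~\ref{th-lower} with $T=T_n$ gives
$\opt(A)\ge\gamma n$ for all accepted arguments of rank at least some
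$k_1\asymp\ln^4n$. Theorem~\ref{th-upper} gives $\alg(A)\le\sqrt n$ for all those
of rank at most some $k_2\asymp\ln^4n$. Since $\delta k_1=O(1)$,
Lemmas~\ref{lem-mu} and~\ref{lem-levels} show that the odd levels in $[k_1,2k_1]$
contain $\gtrsim nk_1^{-1/2}$ arguments. By \eqref{eq-above}, the levels above
$k_2$ contain $\lesssim nk_2^{-1/2}$ arguments.
\end{proof}

\subsection{Runtime}

We finally turn to the computation of explanations of exactly minimum size.

\begin{theorem}\label{th-exact}
Let $c=c(n)\in[c_0,c_1]$. The following hold whp in $\AF(n,c)$.
\begin{enumerate}
\item[(a)] If $|c-e|\ge\delta_0$ for a fixed $\delta_0>0$, the search algorithm
finds minimum explanations of all accepted arguments in polynomial time. The
exponent depends on $c_0$, $c_1$ and $\delta_0$.
\item[(b)] Without any condition on $|c-e|$, the min-sum algorithm returns a
minimum explanation for all but $o(n)$ accepted arguments.
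\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{th-main}, the search whp generates only sets of size
$O(\ln n)$. Counting spanning trees, the expected number of connected sets of size
$m$ is at most $\binom nm m^{m-2}(2p)^{m-1}\lesssim n(2ec)^m$. By Markov's
inequality, whp there are polynomially many connected sets of the relevant sizes.
Each is generated and tested in polynomial time.

(b) Fix integers $k\ge2$ and $m$. An accepted argument $A$ satisfies the condition
of Lemma~\ref{lem-minsum} unless one of the following occurs.
\begin{itemize}
\item Its rank exceeds $k$. By \eqref{eq-above}, the expected fraction of such
arguments is $O(k^{-1/2})+o(1)$.
\item Its rank is at most $k$, but $\opt(A)>m$. Then $\alg(A)>m$, so more than $m$
arguments have a directed path of length less than $k$ to $A$. This has probability
at most $m^{-1}\sum_{j=0}^{k-1}c^j$.
\item Some argument has two different directed walks of length at most $m$ to $A$.
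Their union is a connected subgraph containing $A$, with at most $2m$ attacks and at
least as many attacks as arguments. For fixed $m$ this has probability $O(1/n)$.
\end{itemize}
Letting first $n$, then $m$, and then $k$ tend to infinity shows that the expected
number of failures is $o(n)$. Markov's inequality completes the proof.
\end{proof}

\section{Discussion}\label{sec-discussion}

Caminada and Harikrishnan \cite{CH22} turned to experiments because worst-case
hardness stood in the way of a guarantee. For sparse random frameworks,
Theorem~\ref{th-main} supplies one. Away from mean degree $e$, the largest
explanation that their algorithm produces is within a constant factor of the
largest that any method must produce. Close to $e$, its large outputs reflect a
limit of strong admissibility itself. This limit also applies to the Grounded
Discussion Game, since the arguments conceded and retracted in a discussion won by
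the proponent form a strongly admissible labelling \cite{Cam15}. At $c=e$ there are
thus whp accepted arguments of rank $O(\ln^4n)$ for which every winning discussion
takes $\Omega(n)$ moves.

Three restrictions should be noted. First, the constants in the two exponents of
Theorem~\ref{th-main} differ, so the width of the critical window is determined
only up to a constant factor. Second, the theorem compares maxima over arguments,
and does not assert a constant approximation ratio for each argument. Third, the
model has independent attacks and bounded mean degree, and we make no claim about
the structured benchmarks used in \cite{CH22}.

It remains open whether minimum explanations of all accepted arguments can whp be
found in polynomial time at $c=e$. For the arguments of
Theorem~\ref{th-critical}(a), every explanation is within a constant factor of the
minimum, so any difficulty in approximation must arise at ranks $O(\ln^4n)$.

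\section{Epilogue}\label{sec-epilogue}

An explanation can also be presented as a \emph{strongly admissible set}, that is,
as the set of $\inn$ arguments of a strongly admissible labelling \cite{CD19}. This
is the form in the hardness result of \cite{DW20} quoted above. Omitting the
objections in this way does not avoid the linear lower bound.

\begin{corollary}
Under the hypothesis of Theorem~\ref{th-critical}, and with its constant $C$, whp
every strongly admissible set that contains an argument $A$ with $\opt(A)\ge n/C$
has $\Omega(n)$ elements.
\end{corollary}

\begin{proof}
Let $\Args$ be the set of $\inn$ arguments of an explanation of $A$. Making the
$\out$ arguments outside $\Args^-$ undecided preserves admissibility and the
remaining min-max numbers. Hence
\[
 n/C\le\opt(A)\le\sum_{x\in\Args}(1+|x^-|).
\]
The numbers $|x^-|$ are independent and have bounded fourth moments, so
Chebyshev's inequality gives $\sum_{x\in\Ar}(1+|x^-|)^2\lesssim n$ whp. By the
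Cauchy--Schwarz inequality, the right-hand side above is then
$O(\sqrt{n|\Args|})$, and so $|\Args|\gtrsim n$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AM15}
D.~Achlioptas and M.~Molloy.
The solution space geometry of random linear equations.
{\em Random Structures \& Algorithms}, 46:197--231, 2015.

\bibitem{AC17}
A.~Auffinger and D.~Cable.
Pemantle's min-plus binary tree.
arXiv:1709.07849, 2017.

\bibitem{BG07}
P.~Baroni and M.~Giacomin.
On principle-based evaluation of extension-based argumentation semantics.
{\em Artificial Intelligence}, 171:675--700, 2007.

\bibitem{BXL24}
S.~Bowers, Y.~Xia, and B.~Lud\"ascher.
The Skeptic's Argumentation Game or: Well-founded explanations for mere mortals.
{\em CEUR Workshop Proceedings}, volume 3757, 2024.

\bibitem{Cam15}
M.W.A. Caminada.
A discussion game for grounded semantics.
In {\em Proceedings of TAFA 2015}, pages 59--73. Springer, 2015.

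\bibitem{CD19}
M.W.A. Caminada and P.E. Dunne.
Strong admissibility revisited: theory and applications.
{\em Argument \& Computation}, 10:277--300, 2019.

\bibitem{CD20}
M.W.A. Caminada and P.E. Dunne.
Minimal strong admissibility: a complexity analysis.
In {\em Proceedings of COMMA 2020}, pages 135--146. IOS Press, 2020.

\bibitem{CH22}
M.W.A. Caminada and S.~Harikrishnan.
Strong admissibility, a tractable algorithmic approach (proofs).
arXiv:2204.03551, 2022.

\bibitem{Dun95}
P.M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games.
{\em Artificial Intelligence}, 77:321--357, 1995.

\bibitem{DW20}
W.~Dvo\v{r}\'{a}k and J.~Wallner.
Computing strongly admissible sets.
In {\em Proceedings of COMMA 2020}, pages 179--190. IOS Press, 2020.

\bibitem{GM15}
P.~Gao and M.~Molloy.
The stripping process can be slow: part I.
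arXiv:1501.02695, 2015.

\bibitem{Gao17}
Y.~Gao.
A random model for argumentation framework: phase transitions, empirical hardness,
and heuristics.
In {\em Proceedings of IJCAI 2017}, pages 503--509, 2017.

\bibitem{HM19}
A.E. Holroyd and J.B. Martin.
Galton--Watson games.
arXiv:1904.04150, 2019.

\bibitem{KS81}
R.M. Karp and M.~Sipser.
Maximum matchings in sparse random graphs.
In {\em Proceedings of FOCS 1981}, pages 364--375, 1981.

\bibitem{Knu77}
D.E. Knuth.
A generalization of Dijkstra's algorithm.
{\em Information Processing Letters}, 6:1--5, 1977.

\end{thebibliography}

\end{document}
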